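# Dynamic Survival Analysis with Noisy Latent States: An Almost Parametric Minimax Rate without Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to learn the law of an event time from a time series that drives a hidden diffusion. The event occurs when the diffusion leaves a region, or at a rate that depends on its position. The dimension, the region, the rate and the vector fields are unknown and may vary between individuals. For Lipschitz time series, the driven vector fields need no regularity beyond measurability. We show that the minimax squared Hellinger risk for $n$ individuals is
$$n^{-1+\Theta(\log\log\log n/\log\log n)}.$$
This rate is attained in polynomial time by maximizing one concave likelihood, and the guarantee extends to misspecified models. The estimator rests on a multiscale signature transform, which linearizes all these models at once with a subpolynomial number of features. In contrast, Cox models with polynomially many ordinary signature features converge at best logarithmically, even for a Brownian motion hitting a level.

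## 1. Introduction

Many events mark the end of a process that nobody observes. An engine fails when its wear is too large, a firm defaults when its value is too low, and a tumor is detected when it reaches a given size. What we do observe is a stream of inputs acting on that process, such as loads, prices or doses. The task is to predict the event from this stream, having seen at most one event per individual.

**Learning with Controlled Latent States.** Bleistein et al. (2024) let the log-intensity of the event solve a scalar controlled differential equation driven by the time series. They linearize the equation with the signature transform, which gives their estimator CoxSig. Their risk bound has a variance term of order $n^{-1/2}$. It requires an infinitely differentiable vector field whose derivatives obey a growth condition, and they leave rates in $n^{-1}$ open. Their latent state is also a deterministic function of the inputs. Their first experiment, the hitting time of a diffusion with unobserved noise, therefore lies outside their theory.

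**From Threshold Regression to Signature Methods.** Events generated by hidden diffusions are a classical subject (Aalen & Gjessing, 2001; Lee & Whitmore, 2006; Abbring, 2012). Inference there usually relies on a scalar process with a tractable passage law. Flexible latent diffusions can be fitted with neural networks (Du et al., 2026), at the price of non-convex training. For learning from paths, Bleistein & Guilloux (2024) give generalization bounds of order $n^{-1/2}$ for neural controlled differential equations, and Horvath et al. (2026) study approximation rates in signature regression. We know of no earlier minimax rate for event times when the hidden controlled dynamics are left unspecified.

**Modelling Events with Noisy Latent States.** We let the time series $x$ drive a hidden state $z(t)\in\mathbb R^p$ through
$$dz(t)=\mathbf F(z(t))\,dt+\sigma(z(t))\,dB(t)+\sum_{j=0}^d\mathbf G_j(z(t))\,dx^{(j)}(t),\qquad z(0)\sim\mu, \tag{1}$$
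where $B$ is an unobserved Brownian motion. Given an open set $O$, a rate $\lambda\ge0$ and an independent standard exponential variable $E$, the event time is
$$T=\inf\Big\{t:\ z(t)\notin O\ \text{ or }\ \int_0^t\lambda(z(s))\,ds\ge E\Big\}. \tag{2}$$
One might expect a rate that deteriorates with $p$ and with the roughness of $\mathbf G$, $\lambda$ and $O$. Without noise this is what happens: taking $z=x$ makes the hazard an arbitrary function of the current covariates. We show that hidden noise removes this obstacle.

**Contributions.**

1. We construct explicit features of the path, independent of the model, in which the survival function is linear up to a polynomially small error. Only $n^{o(1)}$ features are needed (Theorem 2.2).
2. We give a polynomial-time estimator with risk $n^{-1+o(1)}$. For any law of the data, it competes with the best mixture of models (1)–(2) (Theorem 3.1).
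3. We determine the $o(1)$ in the minimax exponent up to a constant factor (Theorem 3.2).
4. We prove that CoxSig needs exponentially many features for the simplest hitting time (Theorem 3.3).

**Summary.** Section 2 presents the model and its linearization. Section 3 states the statistical guarantees. The proofs are in the appendix.

## 2. Modelling Event Times with Noisy Latent States

We fix $d\ge1$, $H\in(1/2,1]$ and $R\ge2$. The letters $c,C$ denote positive constants that depend only on $(d,H,R)$ and may change from line to line.

### 2.1. The Data

The study runs over $[0,1]$ and is recorded on the grid $t_k=k/K$.

**Assumption 1.** The path $x=(x^{(0)},\dots,x^{(d)})$ has time channel $x^{(0)}(t)=t$, is linear between grid points, and satisfies $|x^{(j)}(t)-x^{(j)}(s)|\le R|t-s|^H$ for all $j,s,t$.

A *survival rule* $S$ assigns to each such path numbers
$$1=S(t_0|x)\ge S(t_1|x)\ge\dots\ge S(t_K|x)\ge0,$$
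where $S(t_k|x)$ is a measurable function of $x_{[0,t_k]}$.

Each individual has a path $x$ and a censoring index $U\in\{1,\dots,K\}$, whose joint law is arbitrary and unknown. Its event time satisfies $\mathbb P(T>t_k\mid x,U)=S_\star(t_k|x)$ for an unknown rule $S_\star$. We observe $n$ independent copies of
$$\kappa=\min(\lceil KT\rceil,U),\qquad \Delta=\mathbf 1_{T\le t_U},\qquad x_{[0,t_\kappa]}.$$
Thus the path is only seen during follow-up.

The likelihood $\ell_S$ of a rule is $S(t_{\kappa-1}|x)-S(t_\kappa|x)$ if $\Delta=1$, and $S(t_\kappa|x)$ if $\Delta=0$. Given $(x,U)$, it is a probability mass function on the $U+1$ possible outcomes $(\kappa,\Delta)$. Our loss is the squared Hellinger distance
$$\mathsf h^2(S,S')=\mathbb E_{x,U}\sum_{(\kappa,\Delta)}\big(\sqrt{\ell_S}-\sqrt{\ell_{S'}}\big)^2 .$$
It dominates $\mathbb E\max_{k\le U}|S(t_k|x)-S'(t_k|x)|^2$, and so controls the excess Brier score during follow-up.

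### 2.2. Modelling Events with Controlled Diffusions

In (1)–(2), the dimension $p$, the open set $O\subset\mathbb R^p$ and the locally bounded Borel function $\lambda\ge0$ are unrestricted, and $\mu$ is a probability on $O$. The *free diffusion* is the solution of (1) with all $\mathbf G_j=0$.

**Assumption 2.**

(i) $\mathbf F$ and $\sigma$ are Lipschitz and $\sigma$ is bounded, with arbitrary constants. The matrix $\sigma$ is everywhere invertible. The free diffusion is reversible for a probability $\pi$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\pi)$.

(ii) The fields $\mathbf G_j$ are Borel and $|\sigma^{-1}\mathbf G_j|\le R$.

(iii) For $s\in(0,1]$, the law of the free diffusion at time $s$ has a density with respect to $\pi$ of norm at most $Rs^{-R}$.

(iv) If $H<1$, then for all $j\ge1$ and $\phi,\psi\in C_c^\infty(O)$,
$$|\langle\mathbf G_j\cdot\nabla\phi,\psi\rangle|\le R\,\|\phi\|\,\big(\|\psi\|+\|\sigma^\top\nabla\psi\|\big).$$

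By Girsanov's theorem, (1) has a unique weak solution for each $x$, and so defines a survival rule. We write $\mathcal M$ for the uniform closure of the finite mixtures of these rules. Mixing allows unobserved heterogeneity in every ingredient of the model.

**Remark 2.1.** The following cases are covered when $R$ is large enough.

- *General elliptic diffusions in a fixed dimension.* Let $\sigma$ be uniformly elliptic and $C_b^2$, let the drift and the $\mathbf G_j$ be bounded and Borel, and let $\mu$ have compact support. No reversibility is needed. Take $\pi\propto\exp(-\sqrt{1+|z|^2})$ and $\mathbf F=\operatorname{div}(\pi\sigma\sigma^\top)/(2\pi)$, and move the rest of the drift into $\mathbf G_0$. Gaussian heat kernel bounds give (iii). If $\mathbf G_1,\dots,\mathbf G_d$ are Lipschitz, integration by parts gives (iv).
- *The hitting-time experiment of Bleistein et al. (2024).* The free diffusion is an Ornstein–Uhlenbeck process and the fields are constant. Condition (iv) follows from the identity $\|\partial^*\psi\|^2=\|\psi\|^2+\|\partial\psi\|^2$ for the standard Gaussian measure. The inputs are fractional Brownian motions of index $0.6$. They satisfy Assumption 1 with $H=0.55$ outside an event whose probability vanishes as $R$ grows.
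- *Unbounded dimension.* If $\|d\mu/d\pi\|\le R$, then (iii) holds whatever $p$ is.

### 2.3. Linearizing in the Multiscale Signature Space

**The Multiscale Signature.** Let $\eta$ be the tent function that vanishes outside $(1/4,1)$, equals $1$ at $1/2$, and is linear on $[1/4,1/2]$ and $[1/2,1]$. For integers $a,b\ge0$, set
$$\delta_a=2^{1-a},\qquad \varphi_{a,b}(s)=\eta(s/\delta_a)\,(1-s/\delta_a)^b .$$
A *word* $w$ of length $N\ge0$ consists of channels $j_1,\dots,j_N\in\{0,\dots,d\}$ and pairs $(a_0,b_0),\dots,(a_N,b_N)$. Its *weight* is $|w|=\sum_i(a_i+b_i)$. With $s_0=0$ and $s_{N+1}=t$, we define
$$\mathbf M^w(x,t)=\int_{0<s_1<\dots<s_N<t}\ \prod_{i=0}^N\varphi_{a_i,b_i}(s_{i+1}-s_i)\ dx^{(j_1)}(s_1)\cdots dx^{(j_N)}(s_N).$$
This is a signature coefficient in which each lag is confined to a dyadic scale.

The $i$-th lag is at least $2^{-a_i-1}$, and the lags sum to at most $1$. Hence $\mathbf M^w$ vanishes unless $\sum_i2^{-a_i}\le2$. We call such words *admissible*. The vector $\mathbf M_L(x,t)\in\mathbb R^{q_L}$ collects the functions $1$ and $t$ and the coefficients of all admissible words of weight at most $L$.

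**Theorem 2.2 (Linearization).** *Let $L\ge16$. Then*
$$q_L\le\exp\Big(C\,\frac{L\log\log L}{\log L}\Big).$$
*For every $S\in\mathcal M$ there is $\theta\in\mathbb R^{q_L}$ such that, for all paths satisfying Assumption 1 and all $k\ge1$,*
$$|S(t_k|x)-\theta^\top\mathbf M_L(x,t_k)|\le CK\,2^{-cL}.$$

The error decreases exponentially in $L$, while the number of features grows subexponentially.

### 2.4. Connections to Earlier Methods

Iterated integrals weighted by kernels of the lags appear in Harang & Tindel (2021) and, with exponential weights, in Bloch et al. (2026). Our kernels come from geometric time meshes for parabolic equations (Schötzau & Schwab, 2000). Truncation by total weight is standard in sparse polynomial approximation (Cohen et al., 2011).

The proof of Theorem 2.2 starts from the classical Dyson–Phillips series and uses Young estimates in the manner of Gubinelli et al. (2006). What we add is that these tools yield a single subpolynomial dictionary for all hidden diffusions, and that its size is statistically optimal in the sense of Theorem 3.2.

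The value $H=1/2$ is a natural boundary. For a Brownian input, the conditional law of a hitting time is singular (Krylov, 2013; Benjamini & Shamov, 2016).

## 3. Theoretical Guarantees

### 3.1. The Learning Problem

CoxSig takes the log-intensity to be linear in its features. We take the survival function to be linear. Set $f_\theta(t_0|x)=1$ and $f_\theta(t_k|x)=\theta^\top\mathbf M_L(x,t_k)$ for $k\ge1$. Every $\theta$ defines a survival rule
$$S_\theta(t_k|x)=\max\Big(0,\ \min_{l\le k}f_\theta(t_l|x)\Big).$$
Let $\Theta$ be the polyhedron of parameters such that
$$f_\theta(t_0|x^i)\ge f_\theta(t_1|x^i)\ge\dots\ge f_\theta(t_{\kappa^i}|x^i)\ge0\qquad(i=1,\dots,n).$$
On $\Theta$, the likelihood $\ell^i_{S_\theta}$ of individual $i$ is affine in $\theta$. The objective
$$\theta\in\Theta\ \longmapsto\ \frac1n\sum_{i=1}^n\log\ell^i_{S_\theta} \tag{3}$$
is therefore concave. Let $\hat\theta$ maximize it to within $1/n$, and set $\hat S=S_{\hat\theta}$.

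### 3.2. A Risk Bound

We write $e_n=\log\log\log n/\log\log n$.

**Theorem 3.1 (Risk bound).** *There are $C_0$ and $n_0$, depending only on $(d,H,R)$, with the following property. Let Assumption 1 hold, and let $n\ge n_0$, $K\le n^R$ and $L=\lceil C_0\log n\rceil$. For every survival rule $S_\star$, with probability at least $1-1/n$,*
$$\mathsf h(\hat S,S_\star)\le3\inf_{S\in\mathcal M}\mathsf h(S,S_\star)+n^{-1/2+Ce_n}.$$
*The estimator can be computed with $n^C$ arithmetic operations.*

Three points deserve comment.

1. The bound involves no smoothness index, and the constants depend on the latent model only through $R$.
2. There is no identifiability or design condition, and no upper or lower bound on the hazard. The latent dynamics are never estimated.
3. The truth need not belong to $\mathcal M$. Any discrepancy, including one caused by interpolating the time series, enters through the first term.

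### 3.3. A Matching Lower Bound

**Theorem 3.2 (Minimax rate).** *For $n$ large enough and $\log n\le K\le n^R$,*
$$n^{-1+ce_n}\ \le\ \inf_{\tilde S}\ \sup\ \mathbb E\,\mathsf h^2(\tilde S,S_\star)\ \le\ n^{-1+Ce_n}.$$
*The infimum is over all estimators. The supremum is over $S_\star\in\mathcal M$ and over the laws of $(x,U)$ satisfying Assumption 1.*

In particular, no estimator attains $(\log n)^C/n$, and the triple logarithm cannot be removed. The lower bound uses a single Lipschitz covariate, smooth fields, and a half-space for $O$.

### 3.4. Comparison with CoxSig

Let $T$ be the first time at which $B(t)+x^{(1)}(t)$ reaches $1$. With equal probabilities, $x^{(1)}=0$ or $x^{(1)}(t)=(t-1/2)_+$. Take $K$ even and $U=K$. This describes a trial in which a treatment starts halfway through the study. By Remark 2.1, $S_\star\in\mathcal M$ when $R$ is large enough.

Write $\mathbf S_N$ for the ordinary signature of depth $N\ge1$, time channel included.

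**Theorem 3.3.** *There are absolute constants $c,C>0$ such that, if $K\ge CN^4$, every rule $S$ generated by an intensity*
$$\lambda_0(t)\exp\big(\alpha^\top\mathbf S_N(x_{[0,t]})\big)$$
*satisfies $\mathsf h^2(S,S_\star)\ge cN^{-12}$, whatever the vector $\alpha$ and the baseline hazard $\lambda_0$.*

The signature has at least $2^N$ coordinates. Take $K\asymp n$. With polynomially many coordinates, CoxSig has risk at least of order $(\log n)^{-12}$, however it is trained. On the same data, $\hat S$ has risk at most $n^{-1+o(1)}$.

## 4. Conclusion

When a controlled latent state carries nondegenerate noise, its event times can be learned almost as fast as in a parametric model. One fixed transform of the time series and one convex program suffice, and they attain the minimax exponent up to the constant in its second term.

**Limitations.** Our results are asymptotic. The sequence $e_n$ decreases very slowly, the exponent of the running time may be large, and we have run no experiments. The number of channels is fixed and their Hölder norms are bounded. The class $\mathcal M$ does not model noiseless states or feedback from the state to the covariates. The lower bound uses mixtures and a growing latent dimension, so a single diffusion of fixed dimension may be learnable faster.

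---

# Supplementary Material

## A. Supplementary Mathematical Elements

### A.1. The Killed Semigroup

For the free diffusion, set $P_s\phi(z)=\mathbb E_z[\phi(z(s));T>s]$. On $L^2(O,\pi)$ we have $P_s=e^{-sA}$, where $A\ge0$ is the self-adjoint operator associated with the closure of the form
$$\phi\in C_c^\infty(O)\ \longmapsto\ \int\big(\tfrac12|\sigma^\top\nabla\phi|^2+\lambda\phi^2\big)\,d\pi .$$
This requires no regularity of $O$ (Fukushima et al., 2011, Sections 4.4 and 6.1).

Let $\mathcal H_r$ be the space with norm $\|\phi\|_r=\|(1+A)^{r/2}\phi\|$, and let $\Gamma_j=\mathbf G_j\cdot\nabla$. For $\phi\in\mathcal H_1$, Assumption 2 gives
$$\|\Gamma_j\phi\|\le C\|\phi\|_1,\qquad\text{and}\qquad\|\Gamma_j\phi\|_{-1}\le C\|\phi\|\ \text{ if }H<1,\ j\ge1. \tag{4}$$
In particular $\|\Gamma_jP_s\|\le Cs^{-1/2}$ for $s\le1$. By (iii), $\mu P_s$ is a linear form on $\mathcal H_0$ of norm at most $Rs^{-R}$.

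### A.2. The Perturbation Series

**Lemma A.1.** *Drive (1) by $dx=u\,dt$, where $u$ is bounded and measurable. Suppose that $u$ vanishes near $0$, or that $d\mu/d\pi\in L^2(\pi)$. Then*
$$\mathbb P(T>t)=\sum_{N\ge0}\ \sum_{j_1,\dots,j_N}\int_{0<s_1<\dots<s_N<t}\mu P_{s_1}\Gamma_{j_1}P_{s_2-s_1}\cdots\Gamma_{j_N}P_{t-s_N}\mathbf 1\ \prod_{i=1}^Nu_{j_i}(s_i)\,ds_i. \tag{5}$$

*Proof.* Start the free diffusion at time $s$. Let $Z$ be the stochastic exponential of $\int_s^\cdot v\cdot dB$, where $v=\sum_ju_j\sigma^{-1}\mathbf G_j$. The killed transition operator of (1) is
$$\Pi_{s,t}\phi(z)=\mathbb E_{s,z}[Z_t\,\phi(z(t));T>t].$$
By Cauchy–Schwarz, $|\Pi_{s,t}\phi|^2\le e^{\|v\|_\infty^2}P_{t-s}(\phi^2)$. So these operators are uniformly bounded on $\mathcal H_0$.

Let $\phi$ be bounded. Put $Y_r=\exp(-\int_s^r\lambda)$ before the exit from $O$, and $Y_r=0$ afterwards. Then $Y_r\,P_{t-r}\phi(z(r))$ is a bounded martingale in the Brownian filtration. By interior parabolic regularity and the Itô–Krylov formula, its differential is $Y_r\,\sigma^\top\nabla P_{t-r}\phi(z(r))\cdot dB(r)$. Taking its covariation with $Z$ gives
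$$\Pi_{s,t}=P_{t-s}+\sum_j\int_s^t\Pi_{s,r}\Gamma_jP_{t-r}\,u_j(r)\,dr .$$
This identity extends to $\mathcal H_0$ by density. We iterate it. Since $\|\Gamma_jP_r\|\le Cr^{-1/2}$, the $N$-th term and the $N$-th remainder are $O((C\|u\|_\infty)^N/\sqrt{N!})$.

Finally, $\mathbb P(T>t)=\mu P_s\Pi_{s,t}\mathbf 1$ if $u=0$ on $[0,s]$. We take $s>0$ in the first case and $s=0$ in the second. ∎

### A.3. Classical Inequalities

**Young–Loève.** If $g$ is $\frac12$-Hölder with values in a Banach space and $y$ is real and $H$-Hölder, then
$$\Big\|\int_r^sg\,dy-g(r)(y(s)-y(r))\Big\|\le C\,[g]_{1/2}\,[y]_H\,|s-r|^{H+1/2}.$$

**Relative deviations** (Vapnik and Chervonenkis; see Boucheron et al., 2005, Theorem 5.1). Suppose a class of events cuts at most $\mathcal N$ subsets out of any $2n$ points. With probability at least $1-1/n$, every event $D$ of the class satisfies
$$|\mathbb P(D)-\mathbb P_n(D)|\le\sqrt{\zeta\,\mathbb P(D)}+\zeta,\qquad\zeta=C\log(n\mathcal N)/n,$$
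where $\mathbb P_n$ is the empirical measure.

**Two constants.** There are absolute $\vartheta,C>0$ such that every entire function $F$ with $|F|\le2e^2$ on $\{|\gamma|\le2\}$ satisfies
$$\max_{|\gamma|=1}|F|\le C\big(\max_{[-1,1]}|F|\big)^\vartheta .$$

**Markov.** On $[1/2,1]$, a polynomial $g$ of degree at most $N$ satisfies $\|g'\|_\infty\le4N^2\|g\|_\infty$.

## B. Proofs

### B.1. Proof of Theorem 2.2

**Counting words.** By the inequality between arithmetic and geometric means, an admissible word of length $N$ satisfies
$$|w|\ge(N+1)\log_2\frac{N+1}2. \tag{6}$$
If $|w|\le L$, then $N+1\le N_L:=\lceil CL/\log L\rceil$. Therefore
$$q_L\le2+N_L(d+1)^{N_L}\binom{L+2N_L}{2N_L}\le2+N_L(d+1)^{N_L}\big(e+eL/N_L\big)^{2N_L}.$$
This gives the first claim. The second claim is stable under mixtures and, after doubling $C$, under uniform limits. So we consider a single model.

**Splitting the semigroup.** Define
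$$Q_{a,b}=\frac{(\delta_aA)^b}{b!}e^{-\delta_aA},\qquad Q'_{a,b}=\frac{(\delta_aA)^b}{b!}e^{-7\delta_aA/8},$$
so that $Q_{a,b}=P_{\delta_a/8}Q'_{a,b}$. We have $\sum_a\eta(s/\delta_a)=1$ on $(0,1]$. Expanding $e^{(\delta_a-s)A}$ in a power series gives
$$P_s=\sum_{a,b}\varphi_{a,b}(s)\,Q_{a,b}. \tag{7}$$
For $y\ge0$ we have $y^be^{-7y/8}/b!\le(8/7)^b$ and $1+y/\delta_a\le(2+y)/\delta_a$. By the spectral theorem, both $Q=Q_{a,b}$ and $Q=Q'_{a,b}$ satisfy
$$\|Q\phi\|_{r+k}\le4(b+1)(8/7)^b\,\delta_a^{-k/2}\,\|\phi\|_r,\qquad k=0,1,2. \tag{8}$$
The function $\varphi_{a,b}$ is log-concave, hence unimodal, and is at most $(3/4)^b$. Thus
$$\int|\varphi_{a,b}'|\le2(3/4)^b. \tag{9}$$

**One step of the series.** Fix $x$ and $t$. We run time backwards from $t$. Let $X$ be the space of continuous maps $\psi:(-\infty,t]\to\mathcal H_1$ that vanish on $(-\infty,0]$ and have finite norm
$$\|\psi\|_X=\sup_s\|\psi(s)\|_1+\sup_{r<s}\frac{\|\psi(s)-\psi(r)\|}{|s-r|^{1/2}}.$$
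Set
$$\mathcal T_{j,a,b}\psi(s)=\int_0^s\varphi_{a,b}(s-r)\,Q_{a,b}\Gamma_j\psi(r)\,\dot x^{(j)}(t-r)\,dr .$$
Define $\mathcal T'_{j,a,b}$ in the same way with $Q'_{a,b}$. We claim that both operators have norm on $X$ at most
$$C(b+1)(6/7)^b\,\delta_a^{H-1/2}\ \le\ C\,4^{-\epsilon(a+b)}, \tag{10}$$
where $\epsilon\in(0,1/2)$ depends only on $H$.

Let $\|\psi\|_X\le1$. Put $I(s)=\int_0^s\Gamma_j\psi(r)\,\dot x^{(j)}(t-r)\,dr$, and $I(s)=0$ for $s\le0$. For $r<s$ we can write
$$I(s)-I(r)=I_1+I_2,\qquad\|I_1\|\le C|s-r|^H,\qquad\|I_2\|_{-1}\le C|s-r|^{H+1/2}.$$
To see this, we may assume $r\ge0$. If $j=0$ or $H=1$, the channel is $R$-Lipschitz and we take $I_2=0$. Otherwise, (4) shows that $\Gamma_j\psi$ is bounded in $\mathcal H_0$ and $\frac12$-Hölder in $\mathcal H_{-1}$. We then take for $I_2$ the remainder in the Young–Loève inequality.

By (8), for $k=0,1$ and $|s-r|\le\delta_a$,
$$\|Q(I(s)-I(r))\|_k\le C(b+1)(8/7)^b\,\delta_a^{-k/2}\,|s-r|^H. \tag{11}$$
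Write $\mathcal T$ for either operator. Integration by parts and $\int\varphi_{a,b}'=0$ give
$$\mathcal T\psi(s)=\int\varphi'_{a,b}(v)\,QI(s-v)\,dv=\int\varphi'_{a,b}(v)\,Q\big(I(s-v)-I(s)\big)\,dv .$$
Put $c_b=C(b+1)(6/7)^b$. By (9) and (11), the second expression gives
$$\|\mathcal T\psi(s)\|_k\le c_b\,\delta_a^{H-k/2}\qquad(k=0,1).$$
The first expression gives $\|\mathcal T\psi(s)-\mathcal T\psi(r)\|\le c_b|s-r|^H$ when $|s-r|\le\delta_a$. When $|s-r|>\delta_a$, this difference is at most $2c_b\delta_a^H$. In both cases it is at most $2c_b\delta_a^{H-1/2}|s-r|^{1/2}$. This proves (10).

**Bounding one word.** Define
$$\theta_w=(\mu P_{\delta_{a_0}/8})\,Q'_{a_0,b_0}\Gamma_{j_1}Q_{a_1,b_1}\cdots\Gamma_{j_N}Q_{a_N,b_N}\mathbf 1 .$$
This number depends on the model, but not on $x$ or $t$. Let $\psi_{a,b}(s)=\varphi_{a,b}(s)Q_{a,b}\mathbf 1$. From (8) and $|\varphi'_{a,b}|\le C(b+1)(3/4)^b/\delta_a$, we obtain, after decreasing $\epsilon$ if necessary,
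$$\|\psi_{a,b}\|_X\le C\,4^a\,4^{-\epsilon(a+b)} .$$
For $N\ge1$, unfolding the definitions gives
$$\theta_w\mathbf M^w(x,t)=\mu P_{\delta_{a_0}/8}\Big[\big(\mathcal T'_{j_1,a_0,b_0}\mathcal T_{j_2,a_1,b_1}\cdots\mathcal T_{j_N,a_{N-1},b_{N-1}}\psi_{a_N,b_N}\big)(t)\Big].$$
Fix an integer $a^*\ge0$. If $a_0,a_N\le a^*$, then (10) and Assumption 2(iii) yield
$$|\theta_w\mathbf M^w(x,t)|\le C^{N+1}\,2^{(R+2)a^*}\,4^{-\epsilon|w|}. \tag{12}$$
For $N=0$, the same bound follows directly from (8).

**Removing the end points.** Suppose that $2^{1-a^*}\le1/K\le t$. On $[0,1]$, the function
$$\omega(s)=\sum_{a\le a^*}\eta(s/\delta_a)$$
is the distribution function of the uniform law on $[2^{-a^*-1},2^{-a^*}]$. Draw $\xi$ and $\xi'$ independently from this law, and replace $\dot x$ by $\dot x\,\mathbf 1_{[\xi,\,t-\xi']}$.

Since $|\dot x|\le CK$, Girsanov's theorem bounds the Kullback–Leibler divergence between the two laws of $z_{[0,t]}$ by $CK^22^{-a^*}$. By Pinsker's inequality, the survival probability changes by at most $CK2^{-a^*/2}$.

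Apply Lemma A.1 to the modified input and average over $\xi,\xi'$. This multiplies the integrand of (5) by $\omega(s_1)\,\omega(t-s_N)$. The term $N=0$ is unchanged, and $\omega(t)=1$.

Now insert (7) for each inner lag. For the first and last lags, insert
$$\omega(s)P_s=\sum_{a\le a^*}\sum_b\varphi_{a,b}(s)Q_{a,b}.$$
For fixed $N$, sums and integrals can be exchanged, because $\sum_{a,b}\varphi_{a,b}(s)\|\Gamma_jQ_{a,b}\|\le Cs^{-1/2}$. We obtain
$$\Big|S(t|x)-\sum_{w:\ a_0,a_N\le a^*}\theta_w\mathbf M^w(x,t)\Big|\le CK2^{-a^*/2}. \tag{13}$$

**Final bound.** For an admissible word with $|w|>L$, (6) gives
$$4^{-\epsilon|w|}\le2^{-\epsilon L}\,\Big(\frac{N+1}2\Big)^{-\epsilon(N+1)/2}\,2^{-\epsilon|w|/2}.$$
The sum of $2^{-\epsilon|w|/2}$ over all words of length $N$ is at most $C^{N+1}$. By (12), the words of weight larger than $L$ contribute to (13) at most
$$2^{(R+2)a^*-\epsilon L}\sum_{N\ge0}C^{N+1}\Big(\frac{N+1}2\Big)^{-\epsilon(N+1)/2}\le C\,2^{(R+2)a^*-\epsilon L}.$$
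Choose $a^*=\lfloor\epsilon L/(R+3)\rfloor$. Keep the coefficients $\theta_w$ with $a_0,a_N\le a^*$ and $|w|\le L$, and set all others to zero. The total error is at most $CK2^{-cL}$. If the condition $2^{1-a^*}\le1/K$ fails, this bound holds trivially with $\theta=0$. ∎

### B.2. Proof of Theorem 3.1

We use the bounded test function of Baraud & Birgé (2018), together with their observation that it applies to maximum likelihood over convex models.

**A feasible comparator.** Fix $S\in\mathcal M$ attaining the infimum to within $n^{-1/2}$. If $C_0$ is large enough, Theorem 2.2 provides $\tilde\theta$ with $|f_{\tilde\theta}-S|\le1/(8nK)$. Since $1$ and $t$ are features, there is a deterministic $\bar\theta$ such that
$$f_{\bar\theta}=(1-1/n)f_{\tilde\theta}+(1-t/2)/n .$$
On every path, $f_{\bar\theta}$ is decreasing and positive, so $\bar\theta\in\Theta$. Its likelihood satisfies $\bar\ell\ge(1-1/n)\ell_S+1/(4nK)$. Hence $\mathsf h^2(S_{\bar\theta},S)\le2/n$.

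For $\theta\in\mathbb R^{q_L}$, write $\ell_\theta=\ell_{S_\theta}$ and
$$\Psi_\theta=\frac{\sqrt{\bar\ell}-\sqrt{\ell_\theta}}{\sqrt{\bar\ell}+\sqrt{\ell_\theta}}\in[-1,1].$$

**The empirical mean.** For $y\ge0$,
$$\frac{y-1}{y+1}\le\log\frac{1+y}2\le\frac12\log\frac{1+y^2}2 .$$
The midpoint of $\hat\theta$ and $\bar\theta$ lies in $\Theta$. Near-optimality of $\hat\theta$ therefore gives
$$\mathbb P_n\Psi_{\hat\theta}\le\frac12\,\mathbb P_n\log\frac{\ell_{\hat\theta}+\bar\ell}{2\ell_{\hat\theta}}\le\frac1{2n}. \tag{14}$$

**The true mean.** Integrals here are taken against the law of $(x,U)$ and the counting measure on outcomes. Put
$$f=\sqrt{\bar\ell},\qquad g=\sqrt{\ell_\theta},\qquad r=\sqrt{\ell_{S_\star}},\qquad m=\frac{f+g}2,$$
and let $\alpha=\mathsf h(S_{\bar\theta},S_\star)$ and $\beta=\mathsf h(S_\theta,S_\star)$. Then $2m\Psi_\theta=f-g$. Consequently,
$$\int\Psi_\theta m^2=0,\qquad 2\int\Psi_\theta\,m(r-m)=\frac{\beta^2-\alpha^2}2 .$$
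Also $\int(r-m)^2\le(\alpha+\beta)^2/4$ and $\int(f-g)^2\le(\alpha+\beta)^2$. Writing $r=m+(r-m)$, we obtain
$$\mathbb P\Psi_\theta\ge\frac{(\alpha+\beta)(\beta-3\alpha)}4,\qquad\mathbb P\Psi_\theta^2\le(\alpha+\beta)^2. \tag{15}$$

**Uniform deviations.** For $0<y<1$, the events $\{\Psi_\theta>y\}$ and $\{\Psi_\theta<-y\}$ have the form $\{\ell_\theta<v\bar\ell\}$ or $\{\ell_\theta>v\bar\ell\}$ for some real $v$.

At a given observation, $\ell_\theta$ is a difference of two of the numbers $0,f_\theta(t_0|x),\dots,f_\theta(t_\kappa|x)$. Which two is decided by their order. Membership in these events is thus determined by the signs of at most $CK^2$ affine functions of $(\theta,v)$. Counting the faces of a hyperplane arrangement gives $\mathcal N\le(CnK^2)^{q_L+1}$. The relative deviation inequality therefore holds with $\zeta=Cq_L\log n/n$.

Integrate it over $y\in(0,1)$, using $\mathbb P(|\Psi_\theta|>y)^{1/2}\le\min(1,(\alpha+\beta)/y)$. With probability at least $1-1/n$, for all $\theta\in\mathbb R^{q_L}$,
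$$(\mathbb P-\mathbb P_n)\Psi_\theta\le2\sqrt\zeta\,\big((\alpha+\beta)\log n+1/n\big)+2\zeta .$$

**Final bound.** Take $\theta=\hat\theta$ and $\rho^2=Cq_L(\log n)^3/n$. By (14) and (15),
$$(\alpha+\beta)(\beta-3\alpha)\le4(\alpha+\beta)\rho+4\rho^2 .$$
If $\beta>\rho$, dividing by $\alpha+\beta$ gives $\beta\le3\alpha+8\rho$. If $\beta\le\rho$, this is immediate. Theorem 2.2 gives $q_L\le n^{Ce_n}$, and the risk bound follows.

**Running time.** Appending a channel $j$ and a pair $(a,b)$ to $w$ replaces $\mathbf M^w$ by the convolution $\varphi_{a,b}*(\dot x^{(j)}\mathbf M^w)$. Each feature is thus piecewise polynomial in $t$, of degree $O(L)$, with knots in $(2^{L+1}K)^{-1}\mathbb Z$. All features can be computed exactly with $n^C$ operations.

Problem (3) maximizes a sum of logarithms of affine functions under at most $n(K+1)$ linear constraints. All slacks lie in $[0,1]$, and they are at least $1/(2K)$ at the known point $f_\theta=1-t/2$. After discarding the directions that change no slack, a path-following method reaches accuracy $1/n$ with $n^C$ operations (Nesterov & Nemirovskii, 1994). ∎

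### B.3. Proof of Theorem 3.2

The upper bound follows from Theorem 3.1, since $\mathsf h^2\le2$. For the lower bound, we find a Euclidean ball of large dimension inside $\mathcal M$. For a small constant $c_0$ chosen at the end, set
$$N=\Big\lfloor\frac{c_0\log n}{\log\log n}\Big\rfloor,\qquad J=\lfloor(\log N)^{1/3}\rfloor,\qquad\mathcal J=\{1,\dots,J\}^{N-1},\qquad M=|\mathcal J| .$$

**The inputs.** Since $K\ge\log n$, for large $n$ there is a multiple $\delta$ of $1/K$ in $[1/(8NJ),1/(4NJ)]$. Fix a grid point $\tau_N\in[1/3,1/2]$. For $m\in\mathcal J$, define $\tau_i=\tau_{i+1}-m_i\delta>0$ for $i<N$.

For $\varepsilon\in\{\pm1\}^N$, let $x_{m,\varepsilon}$ be the path whose channel $1$ has slope $\varepsilon_i$ on the pulse $[\tau_i,\tau_i+\delta]$ and slope $0$ elsewhere. Its channels $2,\dots,d$ vanish. We draw $(m,\varepsilon)$ uniformly and take $U=K$. We reveal the whole path, which can only help an estimator. Define the linear statistics
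$$\Xi_m(S)=2^{-N}\sum_\varepsilon\varepsilon_1\cdots\varepsilon_N\,S(1|x_{m,\varepsilon}).$$

**The models.** For $l\in\mathcal J$, put $k_i=l_i/\delta$ for $i<N$ and $k_N=1$. The free diffusion on $\mathbb R^N$ is
$$dz_i=-k_iz_i\,dt+\sqrt{2k_i}\,dB_i,$$
so $\pi$ is the standard Gaussian measure. Take $O=\{z_N>0\}$, $\lambda=0$ and $\mu=\pi(\cdot\,|\,O)$. For $\gamma\in[-1,1]$, the only nonzero field is
$$\mathbf G_1(z)=\frac\gamma N\,(\pm1,\ \sin z_1,\ \dots,\ \sin z_{N-1}).$$
Conditions (i)–(iii) of Assumption 2 are immediate. The $i$-th component of $\mathbf G_1$ does not depend on $z_i$, so (iv) follows from $\|\partial_i^*\psi\|^2=\|\psi\|^2+\|\partial_i\psi\|^2$. We call the resulting rules $S^\pm_{l,\gamma}$.

**An explicit coefficient.** Let $F_{l,m}(\gamma)=\Xi_m(S^+_{l,\gamma})-\Xi_m(S^-_{l,\gamma})$. By the Girsanov formula, it extends to an entire function bounded by $2e^{|\gamma|^2/2}$. Its Taylor series is given by (5). We compute the coefficient of $\gamma^N$.

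Taking the difference of the two signs keeps only the terms that contain $\partial_1$ an odd number of times. Read such a term from right to left. The function first depends on $z_N$ alone, and $P_s$ acts separately on each coordinate. For $i<N$, the operator $\partial_i$ gives zero unless $\sin z_i\,\partial_{i+1}$ has already acted. With $N$ factors, the only surviving sequence is, from left to right,
$$\partial_1,\quad\sin z_1\,\partial_2,\quad\dots,\quad\sin z_{N-1}\,\partial_N .$$

Averaging over $\varepsilon$ forces each pulse to contain an odd number of the $N$ integration times. Hence $s_i\in[\tau_i,\tau_i+\delta]$ for all $i$.

The integrand now factorizes over coordinates. For the Ornstein–Uhlenbeck semigroup of rate $k$ we have $\partial P_s=e^{-ks}P_s\partial$, and $\int\cos\,d\pi=e^{-1/2}$. So coordinate $i<N$ contributes $e^{-1/2}e^{-k_i(s_{i+1}-s_i)}$.

Coordinate $N$ contributes $2\langle P_{s_N}\mathbf 1,\partial P_{1-s_N}\mathbf 1\rangle$, where $P_s\mathbf 1(z)=\operatorname{erf}\big(z/\sqrt{2(e^{2s}-1)}\big)$. This is bounded below by a positive constant for $s_N\in[1/3,3/4]$.

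Substituting $s_i=\tau_i+\delta y_i$ with $y_i\in[0,1]$, we find that the coefficient of $\gamma^N$ equals
$$c_l\prod_{i<N}e^{-l_im_i},\qquad\text{with }c_l\ge(c\,\delta e^{-J}/N)^N\ge N^{-CN}. \tag{16}$$
The factor $c_l$ does not depend on $m$, because $\tau_N$ is fixed.

**The class is wide in every direction.** Up to row scalings, $(e^{-ij})_{i,j\le J}$ is a Vandermonde matrix whose nodes are $e^{-J}$-separated. Its determinant is at least $e^{-2J^3}$ in modulus. By Cramer's rule, its inverse has $\ell^1$ operator norm at most $e^{CJ^3}\le N^C$. The inverse of its $(N-1)$-th tensor power therefore has norm at most $N^{CN}$.

Let $\xi\in\mathbb R^{\mathcal J}$ with $\sum_m|\xi_m|=1$. By (16) and $M\le N^N$, there is $l$ such that the coefficient of $\gamma^N$ in $F=\sum_m\xi_mF_{l,m}$ has modulus at least $N^{-CN}$. Cauchy's estimate and the two-constants inequality give
$$\max_{[-1,1]}|F|\ge2\epsilon_N,\qquad\epsilon_N:=N^{-C_1N},$$
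for an absolute constant $C_1$.

The convex set $\Xi(\mathcal M)-\Xi(\mathcal M)$ thus has support function at least $2\epsilon_N\sum_m|\xi_m|$. Its closure contains $[-2\epsilon_N,2\epsilon_N]^{\mathcal J}$, so the set itself contains $[-\epsilon_N,\epsilon_N]^{\mathcal J}$. For each $m$ we may therefore choose $S_m,S_m'\in\mathcal M$ such that
$$\Xi_{m'}(S_m)-\Xi_{m'}(S_m')=\epsilon_N\mathbf 1_{m=m'}\qquad\text{for all }m'.$$

**Reduction to a hypercube.** For $y\in[-\frac12,\frac12]^{\mathcal J}$, define
$$S^y=\frac1{2M}\sum_m\big((1+y_m)S_m+(1-y_m)S_m'\big)\in\mathcal M .$$
Its likelihood $\ell^y$ is affine in $y$ and lies between $\ell^0/2$ and $3\ell^0/2$. The quadratic form $\|y\|_*^2=\int(\ell^y-\ell^0)^2/\ell^0$ therefore satisfies
$$\tfrac16\|y-y'\|_*^2\le\mathsf h^2(S^y,S^{y'})\le\tfrac12\|y-y'\|_*^2 .$$
Each value of $m$ has probability $1/M$, so
$$\|y\|_*\ge\int|\ell^y-\ell^0|\ge\frac1M\max_m|\Xi_m(S^y)-\Xi_m(S^0)|=\frac{\epsilon_N}{2M^2}\max_m|y_m| .$$
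Thus $\|\cdot\|_*$ is a Euclidean norm, and its ball of radius $\epsilon_N/(4M^2)$ lies in the cube. We have $M\le N^N\le n^{c_0}$. For $c_0$ small enough, this radius exceeds $\sqrt{M/n}$.

Take an orthonormal basis $(v_m)$ for $\|\cdot\|_*$, and consider the points $n^{-1/2}\sum_m\chi_mv_m$ with $\chi\in\{0,1\}^{\mathcal J}$. Neighbouring points have $\mathsf h^2\le1/(2n)$. The Hellinger affinity of their $n$-fold products is therefore at least $3/4$. Points at Hamming distance $k$ have $\mathsf h^2\ge k/(6n)$.

Assouad's lemma (Tsybakov, 2009, Theorem 2.12) now bounds the minimax risk below by $cM/n$. Finally, $\log M=(N-1)\log J\ge c\,e_n\log n$. ∎

### B.4. Proof of Theorem 3.3

All constants in this proof are absolute. Subscripts $\mathrm u$ and $\mathrm t$ refer to the untreated and treated paths. We write $\Lambda(I)$ for the integral of a hazard over an interval $I$.

**The true hazard ratio.** Let $t=1/2+v$. Condition the untreated process on $T=t$. Then $(1-B(t-s))_{s\le t}$ is a three-dimensional Bessel bridge from $0$ to $1$ (Williams, 1974). So $1-B(1/2)$ has the law of
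$$\rho_v=\big|(v/t,0,0)+\sqrt{v/(2t)}\,\xi\big|,\qquad\xi\sim\mathcal N(0,I_3).$$
By Girsanov's theorem, the ratio of the treated and untreated densities of $T$ at $t$ is
$$\mathbb E\,e^{\rho_v-v/2}=1+c_*\sqrt v+O(v),\qquad c_*=\mathbb E|\xi| .$$
Hence both hazards are bounded above and below on $[1/2,1]$. The two survival functions agree at $1/2$, so their ratio is $1+O(v)$. The hazard ratio is therefore also $1+c_*\sqrt v+O(v)$.

Set $\varrho(I)=\Lambda_{\mathrm t}(I)/\Lambda_{\mathrm u}(I)$, and let $I_1=[\frac12,\frac12+v]$ and $I_2=[\frac12+v,\frac12+2v]$. The untreated hazard is smooth, so for small $v$,
$$\varrho(I_2)-\varrho(I_1)\ge c\sqrt v. \tag{17}$$

**The fitted hazard ratio.** Both paths are linear on $[1/2,1]$. Their signature coefficients are therefore polynomials in $t$ of degree at most $N$ on this interval. The baseline cancels, so the fitted hazard ratio is $e^{g(t)}$ for a polynomial $g$ of degree at most $N$.

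Let $c_1,c_2$ be small constants. Since $K\ge CN^4$, we can choose a multiple $v$ of $1/K$ in $[c_1N^{-4},2c_1N^{-4}]$. Suppose that $h:=\mathsf h(S,S_\star)\le c_2v^{3/2}$.

The true survival functions are bounded below. So, for both paths, the fitted and true cumulative hazards differ by at most $Ch$ at all grid points. Let $I\subset[1/2,1]$ have length $v$ and end points on the grid. By the mean value theorem for integrals, $I$ contains a point at which
$$|e^g-\varrho(I)|\le Ch/v\le Cc_2\sqrt v. \tag{18}$$
In particular, every point of $[1/2,1]$ is within distance $v$ of a point where $|g|\le C$. Markov's inequality gives $\|g\|_\infty\le C+4N^2v\|g\|_\infty$, and hence $\|g\|_\infty\le2C$. A second use of that inequality shows that $e^g$ is $CN^2$-Lipschitz.

Apply (18) to $I_1$ and $I_2$ and compare with (17):
$$c\sqrt v\le CN^2v+Cc_2\sqrt v\le C(\sqrt{c_1}+c_2)\sqrt v .$$
This is impossible when $c_1$ and $c_2$ are small enough. Hence $h>c_2v^{3/2}\ge cN^{-6}$. ∎
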